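\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calO}{\mathcal O}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbF}{\mathbb F}

\title{Future memories are not needed to approximate reversible POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen and Parmentier proposed to control a partially observed Markov decision process (POMDP) by remembering the whole past while planning as if the future were memoryless. This replaces a PSPACE-hard problem by a sequence of mixed integer linear programs (MILPs), but comes with no worst-case guarantee. We prove that, with a different rolling problem, this principle approximates every POMDP whose transitions are deterministic and can be undone at a comparable cost. The class contains all POMDPs with a static hidden state, and hence Bayesian bandits and sequential experimental design with a finite prior. Our policy costs $O(\eta^{-1}\log^3 n)$ times the history-dependent optimum, where $n$ is the number of states and $\eta$ is the smallest nonzero emission probability. There is no additive error. The ratio does not depend on the horizon, the range of the costs, the initial belief, or how weakly the observations separate the states. The exponent of $\eta$ is optimal for polynomial-time planners with a MILP oracle, unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Without the oracle, no polylogarithmic ratio is possible unless $\mathrm P=\mathrm{NP}$.
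\end{abstract}

\section{Introduction}

A decision maker who cannot see the state of a system has to weigh the cost of an action against what the action reveals. \emph{Partially observed Markov decision processes} (POMDPs) describe this situation. At time $t$ the system is in a hidden state $s\in\calS$. The decision maker chooses an action $a\in\calA$, incurs a cost $c(s,a)\ge0$, and receives an observation $o\in\calO$ with probability $p(o|s,a)$. The system then moves to its next state. The three sets are finite, $n=|\calS|\ge2$, and costs are not observed. A \emph{history-dependent policy} $\delta$ chooses each action from the previous actions and observations. Given a distribution $b$ of the initial state, the problem is
\begin{equation}\label{pb:POMDP}
v^*(b)=\inf_\delta v_\delta(b),\qquad v_\delta(b)=\sum_s b(s)J_\delta(s),\qquad J_\delta(s)=\bbE_\delta\Big[\sum_{t\ge0}\gamma_t\,c(S_t,A_t)\,\Big|\,S_0=s\Big].
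\end{equation}
Here $\gamma_t=\gamma^t$ for $t<H$ and $\gamma_t=0$ otherwise, with a discount factor $\gamma\in(0,1]$ and a horizon $1\le H\le\infty$. We set $\gamma_\infty=0$ and $0\cdot\infty=0$. This covers the discounted, finite horizon and total cost criteria.

With a finite horizon, it is PSPACE-hard even to decide whether $v^*(b)=0$ \citep{PT87}. \citet{CP22} proposed a way around this difficulty. Their \emph{short memory in the future} (SMF) policy keeps the exact posterior distribution of the state. It takes the first action of an optimal \emph{memoryless} policy over a rolling horizon, that is, a policy whose decisions depend only on the time and the last observation. They find this policy with a mixed integer linear program (MILP). The method refines open-loop feedback control \citep{Ber05} and performs well on benchmarks, which led its authors to conclude that future memories are not needed for large classes of POMDPs. Their bounds, like the recent ones of \citet{KI26}, are evaluated instance by instance and do not identify such a class. Our purpose is to identify one, and to determine how closely MILP-based planning can approach the optimum on it.

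Guarantees are known for special cases. For a static hidden state, the classical optimality results are asymptotic \citep{Che59,GL97}. With noiseless observations, polylogarithmic ratios are known for robot localization \citep{KMMT09}, and for decision trees and adaptive routing \citep{GNR17}. For noisy hypothesis testing with unit costs, \citet{GJL21} obtain the ratio $O(\theta^{-1}\log(n/\varepsilon)\log n)$, where $\varepsilon$ is the error probability and $\theta$ is the smallest nonzero divergence between two emission distributions. These algorithms run in polynomial time, but they rely on the cost of a test or a move being known. In Problem~\eqref{pb:POMDP}, an action may be free in one state and ruinous in another, and it may be optimal never to identify the state.

We call a POMDP \emph{reversible} if its transitions are deterministic and can be undone at a comparable cost. Let $\eta$ be the smallest nonzero value of $p(o|s,a)$. This parameter does not measure separation: it is at least $1/3$ for coins of any bias in $[1/3,2/3]$, however close the biases are. Our contributions are the following.
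\begin{enumerate}
\item We introduce a history-dependent policy whose cost is $O(\eta^{-1}\log^3n)\,v^*(b)$ on every reversible POMDP. It plans with a MILP in which future actions depend on no future observation.
\item We show that the rolling problem had to be changed. The SMF policy has an unbounded ratio with two static states and $\eta=1/3$, whatever its rolling horizon.
\item We prove that no polynomial-time planner with a MILP oracle improves the exponent of $\eta$, unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Without the oracle, polylogarithmic ratios are NP-hard to reach even when $\eta=1$.
\end{enumerate}
We know of no earlier purely multiplicative polylogarithmic guarantee for noisy observations and arbitrary state-dependent costs, even for a static state.

The architecture of our policy comes from the noiseless literature. One plans for the majority answers and replans when they fail to occur \citep{Heg95,KMMT09}. Like \citet{GNR17}, we use a counting measure to define the majority and the posterior distribution to evaluate costs. The new ingredients are a rolling problem and a stopping rule that account for noise under all the states simultaneously. They make the ratio independent of the separation and of the range of the costs.

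Section~\ref{sec:policy} defines the policy and states its guarantee. Section~\ref{sec:milp} gives the MILP, and Section~\ref{sec:limits} states the hardness results. The proofs are in Appendix~\ref{app}.

\section{A history-dependent policy for reversible POMDPs}\label{sec:policy}

\paragraph{Reversible POMDPs.}
Suppose that action $a$ moves the system deterministically from $s$ to a state $s\cdot a$. The POMDP is \emph{reversible with constant $\kappa$} if every action $a$ comes with a finite sequence of actions $\bar a$ such that, for every $s$, playing $\bar a$ from $s\cdot a$ leads back to $s$ at a total undiscounted cost of at most $\kappa\,c(s,a)$.

A POMDP is \emph{static} if $s\cdot a=s$ for all $s$ and $a$. Every static POMDP is reversible with $\kappa=0$, since $\bar a$ can be empty. Bayesian bandits and partial monitoring problems with finitely many outcomes and any prior of finite support are static. So is sequential experimental design, where a final decision is modeled as an action that reveals the state, after which an action of cost zero can be repeated.

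For an example with motion, take a robot with noisy sensors in a known maze, with unknown position and heading. Moves cost $1$, and staying costs $1$ except at the goal, where it is free. A forward move into a wall turns the robot around. The sequence (turn around, forward, turn around) undoes a forward move, so $\kappa=3$.

\paragraph{MDP approximation and the SMF policy.}
Given a static POMDP with rewards $r(s,a)$ of any sign, set $c(s,a)=\max_{a'}r(s,a')-r(s,a)$. In the discounted and finite horizon cases, $v_\delta(b)$ is then the gap between the fully observed value, called the MDP approximation, and the expected reward of $\delta$. It is also known as the Bayesian regret.

The SMF policy uses the MDP value as a tail reward at the end of its rolling horizon. It therefore plans as if the state were revealed at a fixed time, whatever the actions taken before. The next result shows that this can remove every incentive to accumulate evidence.

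\begin{prop}\label{prop:smf}
Let $\gamma<1$, $H=\infty$ and $h=1/(1-\gamma)$. There is a static POMDP with two states, two observations and $\eta=1/3$ on which the SMF policy costs $h$ for every rolling horizon, while $v^*(b)\le72\ln h+11$.
\end{prop}

\paragraph{Reference states.}
We compare emission distributions with the triangular discrimination
\[
\Delta(p,q)=\sum_{o:\,p(o)+q(o)>0}\frac{(p(o)-q(o))^2}{p(o)+q(o)}\in[0,2],\qquad
\Delta_a(s,z)=\Delta\big(p(\cdot|s,a),p(\cdot|z,a)\big).
\]
Let $\omega$ be a probability distribution on $\calS$. A state $z$ is a \emph{center} for $(a,\omega)$ if
\begin{equation}\label{eq:center}
\omega\big(F_a(s,z)\big)\ge\tfrac12\quad\text{for all }s\in\calS,\qquad\text{where }F_a(s,z)=\{s':8\Delta_a(s,s')\ge\Delta_a(s,z)\}.
\end{equation}
A state that is far from a center is thus far from half of the states. Centers play the role of majority answers, and they always exist (Lemma~\ref{lem:center}). We use the constants
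\[
k=\lceil\log_2(16n)\rceil,\qquad m=\lceil8k/\eta\rceil,\qquad K=mk.
\]
We set $g_a(s,z)=1-\Delta_a(s,z)/4$ and define the \emph{survival factor}
\[
u_a(s,z)=\begin{cases}g_a(s,z)^m&\text{if the support of $p(\cdot|z,a)$ is contained in that of $p(\cdot|s,a)$},\\0&\text{otherwise.}\end{cases}
\]

\paragraph{Our approach.}
Fix a rolling horizon $T\le\infty$. A \emph{plan} is a sequence $\sigma=(a_t,z_t)_{0\le t<T}$ of actions and reference states. For an initial state $s$, write $s_t=s\cdot a_0\cdots a_{t-1}$, and let $\omega_t$ be the image of $\omega$ under $s\mapsto s_t$. The plan is \emph{admissible} for $\omega$ if each $z_t$ is a center for $(a_t,\omega_t)$. Our rolling problem is
\begin{equation}\label{pb:rolling}
\hat v^T(b,\omega)=\min_{\sigma\text{ admissible}}\ \underbrace{\sum_s b(s)\sum_{t<T}\gamma_t\,U_t(s)\,c(s_t,a_t)}_{C(\sigma,b)},\qquad U_t(s)=\prod_{i<t}u_{a_i}(s_i,z_i).
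\end{equation}
For $T=\infty$, the minimum is attained by compactness and lower semicontinuity.

Problem~\eqref{pb:rolling} has no observations. After each action, costs stop with probability $1-u_a(s,z)$. In the regret setting above, this means that the state is revealed and the MDP value is collected. The planner now earns this tail reward by choosing actions that separate the state from the reference. Up to a constant, the resulting value is a lower bound on the history-dependent optimum.

\begin{prop}\label{prop:bound}
For all $b$, $\omega$ and $T$, we have $\hat v^T(b,\omega)\le3\,v^*(b)$.
\end{prop}

\paragraph{Our policy.}
The \emph{replan on alarm} (RA) policy works in phases, each of which begins with the system in its initial state $S_0$. It records some of the observations and ignores the others. Let $\ell(s)$ be the likelihood of all the recorded observations given $S_0=s$, so that initially $\ell\equiv1$. Given a tolerance $\alpha\ge1$, a phase consists of three steps.
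\begin{enumerate}
\item \emph{Plan.} Let $b'$ be the distribution proportional to $b(s)\ell(s)$. Round each nonzero $\ell(s)^{1/4}$ down to an integer power of two, and normalize to get a distribution $\omega$. Compute a plan $\sigma$ admissible for $\omega$ with $C(\sigma,b')\le\alpha\,\hat v^T(b',\omega)$.

\item \emph{Execute.} For $t=0,1,\dots$, run \emph{block} $t$: play $a_t$ a total of $K$ times, undoing each play except the last with $\bar a_t$. Record the $K$ observations emitted by these plays of $a_t$.

Let $P_t(s)$ be the likelihood, given $S_0=s$, of the observations recorded in the first $t$ blocks of the phase. Let $Q_t$ be their likelihood if block $i$ emitted according to $p(\cdot|z_i,a_i)$ for each $i$. There is an \emph{alarm} at $t$ if
\begin{equation}\label{eq:alarm}
P_t(s)>\big(2U_t(s)\big)^{2k}\,Q_t\qquad\text{for some }s\in\calS.
\end{equation}
Stop at the first alarm or after $T$ blocks. Let $\tau$ be the number of blocks run.

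\item \emph{Return.} Play $\bar a_{\tau-1},\dots,\bar a_0$, and replace $\ell(s)$ by $\ell(s)P_\tau(s)$.
\end{enumerate}
If $\tau=\infty$, the phase never ends. We denote by $v_{\mathrm{RA}}(b)$ the cost of this policy, and by $t_r$ the time at which phase $r$ starts, with $t_r=\infty$ if it never does. The next result says that the policy rarely replans.

\begin{prop}\label{prop:phases}
If $\gamma_T\le1/2$, then for every $s$ with $b(s)>0$,
\[
\bbE\Big[\sum_r\gamma_{t_r}\,\Big|\,S_0=s\Big]\le2^{16}\ln n+3.
\]
\end{prop}

The condition on $T$ holds for $T=H$, and for $T=\lceil1/(1-\gamma)\rceil$ when $\gamma<1$. With a finite undiscounted horizon, the policy thus solves $O(\log n)$ rolling problems on average, however long the horizon is. We can now state our main result.

\begin{theo}\label{theo:main}
Consider a POMDP that is reversible with constant $\kappa$, and let $\gamma_T\le1/2$. For every initial distribution $b$,
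\[
v_{\mathrm{RA}}(b)\le6\alpha(1+\kappa)K\,(2^{16}\ln n+3)\,v^*(b)=O\Big(\alpha(1+\kappa)\,\frac{\log^3n}{\eta}\Big)\,v^*(b).
\]
\end{theo}

In particular, the RA policy with $\alpha=1$ is within a factor $O(\eta^{-1}\log^3n)$ of the optimal Bayesian regret on every static POMDP, for every prior and horizon. The numerical constant is large and we have not optimized it, so the theorem makes no claim about performance on benchmarks.

\section{Mathematical programming for the rolling problem}\label{sec:milp}

For finite $T$, we solve Problem~\eqref{pb:rolling} by adapting the moment formulation of \citet{CP22}. The binary variable $\delta^t_{az}$ selects the pair $(a,z)$ at time $t$. The moments $\mu$ carry the surviving part of $b$, and the moments $\nu$ carry $\omega$.
\begin{subequations}\label{pb:milp}
\begin{align}
\min\quad&\sum_{t<T}\sum_{s,a,z}\gamma_t\,c(s,a)\,\mu^t_{saz}\\
\mathrm{s.t.}\quad&\mu^0_s=b(s),\qquad\nu^0_s=\omega(s),\qquad\sum_{a,z}\delta^t_{az}=1,\\
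&\sum_{a,z}\mu^t_{saz}=\mu^t_s,\qquad\sum_{a,z}\nu^t_{saz}=\nu^t_s,\qquad\mu^t_{saz}\le\delta^t_{az},\qquad\nu^t_{saz}\le\delta^t_{az},\label{eq:select}\\
&\mu^{t+1}_{s'}=\sum_{s,a,z:\,s\cdot a=s'}u_a(s,z)\,\mu^t_{saz},\qquad\nu^{t+1}_{s'}=\sum_{s,a,z:\,s\cdot a=s'}\nu^t_{saz},\label{eq:flow}\\
&\sum_{s'\in F_a(s,z)}\nu^t_{s'}\ge\tfrac12\,\delta^t_{az},\label{eq:admissible}\\
&\delta^t_{az}\in\{0,1\},\qquad\mu,\nu\ge0.
\end{align}
\end{subequations}
Each constraint is imposed for all values of its free indices.

\begin{prop}\label{prop:milp}
The feasible solutions of MILP~\eqref{pb:milp} correspond one to one to the admissible plans $\sigma$, and their objective value is $C(\sigma,b)$.
\end{prop}

For a static POMDP, $\nu^t=\omega$ for all $t$ and the centers can be listed beforehand. The rolling problem is then a memoryless POMDP problem with one absorbing state added and a single observation.

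\section{Limits of MILP-based planning}\label{sec:limits}

In this section, instances are discounted and have rational data, and upper bounds on $1/\eta$ and $1/(1-\gamma)$ are given in unary. A \emph{planner} is a deterministic algorithm that takes an instance and a history, and returns the next action in polynomial time. It has \emph{ratio} $\rho$ if the resulting policy satisfies $v_\delta(b)\le\rho\,v^*(b)$. Giving it a MILP oracle amounts to giving it an NP oracle.

Take $T=\lceil1/(1-\gamma)\rceil$. Every number used by the RA policy is rational, with a bit size polynomial in the size of the instance and the length of the history. Theorem~\ref{theo:main} and Proposition~\ref{prop:milp} therefore give a planner with a MILP oracle and ratio $O(\eta^{-1}\log^3n)$ on static POMDPs.

\begin{theo}\label{theo:hard}
Fix $\varepsilon\in(0,1)$ and $C\ge1$.
\begin{enumerate}[label=(\roman*)]
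\item If a planner with a MILP oracle has ratio $C\eta^{-(1-\varepsilon)}\log^Cn$ on static POMDPs, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.
\item If a planner without oracle has ratio $2^{\log^{1-\varepsilon}n}$ on static POMDPs with $\eta=1$, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theo}

Statement (i) covers every MILP formulation that can be built in polynomial time, including formulations whose future decisions use observations or a polynomial number of memory states. Unless the hierarchy collapses, none of them has a better exponent of $\eta$ than our plans, which use neither. Statement (ii) shows that an NP-hard rolling problem is unavoidable. We do not know whether the power of $\log n$ in Theorem~\ref{theo:main} can be lowered.

\appendix
\section{Proofs}\label{app}

\subsection{Two lemmas on the triangular discrimination}

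\begin{lem}\label{lem:ineq}
The following hold for distributions on $\calO$.
\begin{enumerate}[label=(\alph*)]
\item $\sum_o\sqrt{p(o)q(o)}\le1-\Delta(p,q)/4$ and $\Delta(p,q)\le4\Delta(p,p')+4\Delta(p',q)$.
\item The total variation distance between finite products $\otimes_ip_i$ and $\otimes_iq_i$ is at most $\big(\sum_i\Delta(p_i,q_i)\big)^{1/2}$.
\item If $p=p(\cdot|s,a)$, $q=p(\cdot|z,a)$ and $u_a(s,z)>0$, then
$\bbE_{o\sim q}\big[\big(u_a(s,z)\,q(o)/p(o)\big)^k\big]\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $d_{\mathrm H}=\|\sqrt p-\sqrt q\|_2$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$, we have $d_{\mathrm H}^2\le\Delta\le2d_{\mathrm H}^2$. Part (a) follows from $\sum_o\sqrt{p(o)q(o)}=1-d_{\mathrm H}^2/2$ and the triangle inequality for $d_{\mathrm H}$.

The quantity $1-d_{\mathrm H}^2/2$ is multiplicative on products, so $d_{\mathrm H}^2$ is subadditive. The total variation distance is at most $d_{\mathrm H}$ by the Cauchy--Schwarz inequality. This proves (b).

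For (c), let $X=\ln(q/p)$ on the support of $q$, where both $p$ and $q$ are at least $\eta$. The inequalities $|\ln y|\le|y-1|/\sqrt y$ and $\ln y\le y-1$ give
\[
X^2\le\frac{(p-q)^2}{p+q}\Big(\frac1p+\frac1q\Big)\le\frac{2\Delta}\eta,\qquad
\bbE_q[X]\le\sum_{o:\,p(o)>0}\frac{(q(o)-p(o))^2}{p(o)}\le\frac{2\Delta}\eta.
\]
By Hoeffding's lemma, $\ln\bbE_q[e^{kX}]\le(2k+k^2)\Delta/\eta\le2k^2\Delta/\eta$. On the other hand, $u_a(s,z)^k\le e^{-mk\Delta/4}\le e^{-2k^2\Delta/\eta}$.
\end{proof}

The next proof uses the metric median of \citet{NY83}; see also \citet{HS16}.

\begin{lem}\label{lem:center}
Every pair $(a,\omega)$ has a center.
\end{lem}

\begin{proof}
For each $s$, let $\beta(s)$ be the smallest $\beta$ such that the ball $\{s':\Delta_a(s,s')\le\beta\}$ has $\omega$-mass greater than $1/2$. Let $z$ minimize $\beta$. For any $s$, the balls around $s$ and $z$ intersect. Lemma~\ref{lem:ineq}(a) then gives $\Delta_a(s,z)\le4\beta(s)+4\beta(z)\le8\beta(s)$. Hence $F_a(s,z)$ contains $\{s':\Delta_a(s,s')\ge\beta(s)\}$, which has mass at least $1/2$ by minimality of $\beta(s)$.
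\end{proof}

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

\subsection{Proofs of Sections~\ref{sec:policy} and~\ref{sec:milp}}

\begin{proof}[Proof of Proposition~\ref{prop:smf}]
Let $\calS=\calO=\{1,2\}$ and let $b$ be uniform. There are four actions. \emph{Wait} costs $1$ and \emph{listen} costs $2$. For $j=1,2$, \emph{guess $j$} costs $0$ in state $j$ and $7h$ in the other state. Listening emits the true state with probability $2/3$, and the other actions emit a uniform observation. The MDP value is zero.

For each first action, the SMF rolling problem has a deterministic optimal solution, because its objective is linear in the decision rule of each time. Suppose that a deterministic memoryless policy prescribes a guess, and let $t$ be the first time at which it does so for some observation. Each observation has probability at least $1/3$ in each state, whatever the past. The expected cost at time $t$ is thus at least $7h/6$, and each earlier step costs at least $1$. Since $7h/6>\sum_{i\ge0}\gamma^i$, this is strictly worse than always waiting. A policy that never guesses and starts by listening is also strictly worse. So the SMF policy waits, its belief stays uniform, and it waits forever at cost $h$.

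Now listen $j$ times, where $j$ is odd and $36\ln h\le j\le36\ln h+2$, and then guess the majority observation forever. By Hoeffding's inequality, the guess is wrong with probability at most $e^{-j/18}\le h^{-2}$. This policy costs at most $2j+7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $\delta$ be any policy. We obtain a plan by running $\delta$ on simulated observations. At time $t$, the policy chooses $a_t$ from the simulated history. We take a center $z_t$ for $(a_t,\omega_t)$ by a fixed rule, and draw $o_t$ from $p(\cdot|z_t,a_t)$. Let $\bbQ$ be the law of this process. Each of its realizations defines an admissible plan $\sigma$. Set
\[
L_t(s)=\prod_{i<t}\frac{p(o_i|s_i,a_i)}{p(o_i|z_i,a_i)}.
\]
Consider a sequence $(a_0,o_0,\dots,o_{t-1},a_t)$ of positive $\bbQ$-probability. Its probability under $\delta$ given $S_0=s$ is $L_t(s)$ times its $\bbQ$-probability. Since costs are nonnegative,
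\begin{equation}\label{eq:change}
v_\delta(b)\ge\bbE_\bbQ\Big[\sum_sb(s)\sum_{t<T}\gamma_t\,L_t(s)\,c(s_t,a_t)\Big].
\end{equation}

If $U_t(s)>0$, then $L_t(s)>0$, and we set $M_t(s)=(U_t(s)/L_t(s))^k$. Otherwise we set $M_t(s)=0$. By Lemma~\ref{lem:ineq}(c), $M_t(s)$ is a nonnegative $\bbQ$-supermartingale that starts at $1$. By Ville's inequality and a union bound, with probability at least $1-n2^{-k}\ge15/16$ we have $M_t(s)\le2^k$ for all $s$ and $t$.

On this event, $L_t(s)\ge U_t(s)/2$ for all $s$ and $t$. The sum in~\eqref{eq:change} is then at least $C(\sigma,b)/2\ge\hat v^T(b,\omega)/2$. Therefore $v_\delta(b)\ge\frac{15}{32}\hat v^T(b,\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phases}]
Condition on $S_0=s$ and on the history at the start of a phase, so that the plan is fixed. Write $\bbP_s$ and $\bbE_s$ for this conditional law. We imagine that the observations of all $T$ blocks are drawn, including those after the first alarm. Let $\bbQ$ be the law under which they are independent and block $i$ emits according to $p(\cdot|z_i,a_i)$.

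\smallskip
\emph{First, we show that an alarm occurs with $\bbQ$-probability at most $1/8$.} Fix a state $s'$. By Lemma~\ref{lem:ineq}(a),
\[
Y_t=\big(P_t(s')/Q_t\big)^{1/2}\prod_{i<t}g_{a_i}(s'_i,z_i)^{-K}
\]
is a nonnegative $\bbQ$-supermartingale. Recall that $K=mk$. If $U_t(s')>0$, then $s'$ satisfies~\eqref{eq:alarm} exactly when $Y_t>2^k$. This happens for some $t$ with probability at most $2^{-k}$.

Suppose now that $s'$ satisfies~\eqref{eq:alarm} with $U_t(s')=0$, so that $P_t(s')>0$. Let $i$ be the first block with $u_{a_i}(s'_i,z_i)=0$. In this block, some observation is impossible under $s'$ and has $\bbQ$-probability at least $\eta$. It must have been missed $K$ times, which has probability at most $(1-\eta)^K\le2^{-k}$. Summing both cases over $s'$ gives $2n2^{-k}\le1/8$.

\smallskip
\emph{Second, we distinguish two kinds of phases.} Let $D_t=K\sum_{i<t}\Delta_{a_i}(s_i,z_i)$. If $D_t\le1/64$, Lemma~\ref{lem:ineq}(b) shows that the laws of the first $t$ blocks under $\bbP_s$ and $\bbQ$ are within total variation distance $1/8$. An alarm at or before $t$ then has $\bbP_s$-probability at most $1/4$.

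Call the phase \emph{informative} if $D_t>1/64$ for some finite $t\le T$, and let $t^*$ be the smallest such $t$. This is determined when the phase starts. We have shown that
\begin{equation}\label{eq:kinds}
\bbP_s(\tau\ge t^*)\ge\tfrac34\ \text{ in an informative phase},\qquad\bbP_s(\tau=T)\ge\tfrac34\ \text{ otherwise}.
\end{equation}

\smallskip
\emph{Third, we count the informative phases.} We use a tempered likelihood as a potential, as is common in the study of posterior concentration \citep{Zha06}. Let $w$ be the distribution proportional to $\ell^{1/4}$, and let $\Phi=-\ln w(s)$. Then $\Phi\ge0$, and initially $\Phi=\ln n$. The rounding in the definition of $\omega$ ensures that $w\ge\omega/2$. Set
\[
R_t(s')=\frac{P_t(s')}{P_t(s)},\qquad G_t(s')=\prod_{i<t}g_{a_i}(s_i,s'_i)^K,\qquad Z_t(s')=\frac{R_t(s')^{1/2}}{G_t(s')}.
\]
By Lemma~\ref{lem:ineq}(a), $Z_t(s')$ is a nonnegative $\bbP_s$-supermartingale, so $\bbE_s[Z_\tau(s')]\le1$. When $\tau=\infty$, these quantities and the final value of $\Phi$ are defined by their almost sure limits.

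During the phase, $\Phi$ changes by $\ln\sum_{s'}w(s')R_\tau(s')^{1/4}$. By the Jensen and Cauchy--Schwarz inequalities, the expected change is at most
\begin{align}
\ln\sum_{s'}w(s')\,\bbE_s\Big[\sqrt{Z_\tau(s')G_\tau(s')}\Big]
&\le\frac12\ln\sum_{s'}w(s')\,\bbE_s[G_\tau(s')]\notag\\
&\le-\frac12\sum_{s'}w(s')\,\bbE_s[1-G_\tau(s')].\label{eq:drift}
\end{align}
This is nonpositive in every phase.

In an informative phase, let $x_i=K\Delta_{a_i}(s_i,z_i)/32$ and $x=\sum_{i<t^*}x_i>2^{-11}$. Let $E_i=\{s':s'_i\in F_{a_i}(s_i,z_i)\}$. Admissibility gives $\omega(E_i)\ge1/2$, so $w(E_i)\ge1/4$. For $s'\in E_i$ we have $g_{a_i}(s_i,s'_i)^K\le e^{-x_i}$. The concavity of $y\mapsto1-e^{-y}$ on $[0,x]$ then yields
\[
\sum_{s'}w(s')\big(1-G_{t^*}(s')\big)\ge\frac{1-e^{-x}}x\sum_{i<t^*}x_i\,w(E_i)\ge\frac{1-e^{-x}}4\ge2^{-14}.
\]
The sequence $G_t(s')$ is deterministic and nonincreasing. By~\eqref{eq:kinds} and~\eqref{eq:drift}, an informative phase thus decreases $\Phi$ by at least $\frac38\,2^{-14}\ge2^{-16}$ in expectation. Summing over the phases shows that the expected number of informative phases is at most $2^{16}\ln n$.

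\smallskip
\emph{Finally, we count the other phases.} The sequence $\gamma_t$ is nonincreasing and satisfies $\gamma_{t+t'}\le\gamma_t\gamma_{t'}$. If phase $r$ has $\tau=T$, then $\gamma_{t_{r+1}}\le\gamma_{t_r}\gamma_T\le\gamma_{t_r}/2$. By~\eqref{eq:kinds}, a phase that is not informative satisfies $\bbE_s[\gamma_{t_r}-\gamma_{t_{r+1}}]\ge\frac38\gamma_{t_r}$. The differences $\gamma_{t_r}-\gamma_{t_{r+1}}$ are nonnegative and sum to at most $1$. These phases therefore contribute at most $8/3$ to the expectation of $\sum_r\gamma_{t_r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Condition again on $S_0=s$ and on the history at the start of phase $r$. Block $t$ is run exactly when $\tau>t$. This event depends only on the first $t$ blocks, and on it $P_t(s)\le(2U_t(s))^{2k}Q_t$. Summing over the observation sequences in the event gives
\[
\bbP_s(\tau>t)\le\min\big\{1,(2U_t(s))^{2k}\big\}\le2U_t(s).
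\]
Block $t$, together with its share of the return step, contains $K$ plays of $a_t$ from $s_t$ and at most $K$ plays of $\bar a_t$ from $s_{t+1}$. They all occur at time $t_r+t$ or later. The expected cost of the phase is therefore at most
\[
2K(1+\kappa)\,\gamma_{t_r}\sum_{t<T}\gamma_t\,U_t(s)\,c(s_t,a_t).
\]

The actions and the time $t_r$ are functions of the recorded observations. Hence the distribution $b'_r$ used in phase $r$ is the conditional law of $S_0$ given these observations. Let $\delta$ be any policy. Averaging over $s$ and applying Proposition~\ref{prop:bound} bounds the conditional expected cost of the phase by
\[
2K(1+\kappa)\,\gamma_{t_r}C(\sigma_r,b'_r)\le6\alpha K(1+\kappa)\,\gamma_{t_r}\sum_sb'_r(s)J_\delta(s).
\]
We take expectations and sum over $r$ to obtain
\begin{align*}
v_{\mathrm{RA}}(b)&\le6\alpha K(1+\kappa)\,\bbE\Big[J_\delta(S_0)\sum_r\gamma_{t_r}\Big]\\
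&=6\alpha K(1+\kappa)\sum_sb(s)J_\delta(s)\,\bbE\Big[\sum_r\gamma_{t_r}\,\Big|\,S_0=s\Big].
\end{align*}
It remains to apply Proposition~\ref{prop:phases}, take the infimum over $\delta$, and note that $K\le9k^2/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:milp}]
The vector $\delta$ selects one pair $(a_t,z_t)$ at each time. Constraints~\eqref{eq:select} force $\mu^t_{saz}=\delta^t_{az}\mu^t_s$ and $\nu^t_{saz}=\delta^t_{az}\nu^t_s$. The map $s\mapsto s_t$ is a bijection by reversibility. By induction, Constraints~\eqref{eq:flow} give $\mu^t_{s_t}=b(s)U_t(s)$ and $\nu^t=\omega_t$. Conversely, these values lie in $[0,1]$ and satisfy~\eqref{eq:select} and~\eqref{eq:flow}. Constraints~\eqref{eq:admissible} then reduce to~\eqref{eq:center} for the selected pairs, and the objective equals $C(\sigma,b)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:limits}}

Both reductions use the same construction. A \emph{derivation system} consists of a finite set $\mathcal X$ of facts, a goal $x^*\in\mathcal X$, a set $\Omega$ of $N$ outcomes, and a finite set of rules. A rule $a$ has a set of premises in $\mathcal X$, a price $\pi(a)\ge1$, and a map $f_a:\Omega\to\mathcal X$. Applying it draws a uniform $o\in\Omega$ and \emph{derives} the fact $f_a(o)$. A step is \emph{legal} if all its premises were derived earlier.

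Given an integer $B\ge1$, we turn the system into a static POMDP.
\begin{itemize}
\item The states are the facts and one extra state $\circ$. The distribution $b$ is uniform, and $\gamma=1-1/(2B)$.
\item The actions are the rules and two actions that derive nothing. \emph{Wait} has price $1$ and no premise. \emph{Stop} has price $0$ and the premise $x^*$.
\item We set $c(\circ,a)=\pi(a)$. For a fact $x$, we set $c(x,a)=B$ if $x$ is a premise of $a$, and $c(x,a)=0$ otherwise.
\item Every action emits a uniform $o\in\Omega$, with one exception. If the state is a fact $x$, the action is a rule $a$ and $f_a(o)=x$, then a special symbol $\top$ replaces $o$.
\end{itemize}
Thus $\eta\ge1/N$. Deriving a fact rules out the corresponding state, which makes the fact safe to use as a premise. A run in state $\circ$ is \emph{successful} if its first $B$ steps are legal and have total price less than $B$. One of these steps is then a stop, so the goal has been derived.

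\begin{lem}\label{lem:derivation}
If some strategy always derives $x^*$ by legal steps of total price at most $R$, then $v^*(b)\le R/n$. For every policy $\delta$, the run in state $\circ$ is successful with probability at least $1-2n\,v_\delta(b)/B$.
\end{lem}

\begin{proof}
For the first claim, follow the strategy. Wait forever if $\top$ appears, and otherwise stop forever once $x^*$ is derived. In state $\circ$ this costs at most $R$. In state $x$ it costs nothing, because $\top$ appears before $x$ can be used as a premise.

For the second claim, note that $\gamma^t\ge1/2$ for $t<B$. In state $\circ$, the first $B$ steps therefore have total price at least $B$ with probability at most $2J_\delta(\circ)/B$. A history without $\top$ in which $x$ has not been derived has the same probability in states $x$ and $\circ$. So the probability in state $\circ$ that one of these steps uses $x$ before it is derived is at most $2J_\delta(x)/B$. Summing over the states proves the claim.
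\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hard}(ii)]
Given a monotone Boolean formula of size $j$, finding a satisfying assignment with the fewest true variables is NP-hard to approximate within $2^{\log^{1-\varepsilon'}j}$, for every $\varepsilon'>0$ \citep{DS04}. Let $\mathrm{opt}\ge1$ be the optimum.

Take $N=1$. The facts are the $j$ variables and gates, and the goal is the output gate. Each variable is derived by a rule of price $j$ with no premise. An AND gate is derived by one rule whose premises are its inputs. An OR gate has one rule for each input, with that input as premise. Gate rules have price $1$. Lemma~\ref{lem:derivation} applies with $R=2j\,\mathrm{opt}$.

Suppose that a planner has ratio at most $\rho$, where $\rho$ is an integer, and take $B=4\rho j\,\mathrm{opt}+1$. The run in state $\circ$ is deterministic and succeeds with positive probability, so it succeeds. The variables derived in its first $B$ steps satisfy the formula, and there are at most $4\rho\,\mathrm{opt}$ of them. Trying each possible value of $\mathrm{opt}$ gives a $4\rho$-approximation in polynomial time. Since $n=j+1$, the result follows with $\varepsilon'=\varepsilon/2$.
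\end{proof}

The obstacle in part (i) is that a policy with a large budget can repeat random draws and revise its earlier choices. We therefore simulate an interactive proof that stays sound when the verifier is rewound, a property studied by \citet{BCS16} and \citet{CCH19}. We store the verifier's memory in hashed stacks, in the spirit of memory checking \citep{BEGKN94}. Purely random names for these stacks would collide after about $\sqrt N$ draws. Polynomial fingerprints last for about $N/\log N$ draws, which gives the optimal exponent.

\begin{proof}[Proof of Theorem~\ref{theo:hard}(i)]
Let $\psi$ be a quantified Boolean formula, and let $\bbF$ be a field of prime order $N$, to be chosen later. We use the version of Shamir's protocol \citep{Sha92} given by \citet{She92}. It has polynomially many rounds and the following properties, for an integer $d$ polynomial in $|\psi|$.
\begin{itemize}
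\item The verifier maintains a claim. In each round, the prover sends a polynomial of degree at most $d$. The verifier either rejects, or draws a uniform element of $\bbF$ and updates its claim.
\item If $\psi$ is true, some prover is accepted whatever the draws.
\item If $\psi$ is false, the first claim is false. In any round, at most $d$ values of the draw turn a false claim into a true one. The verifier rejects if its last claim is false.
\end{itemize}
We implement the protocol on a machine with a finite control and two stacks of symbols in $\bbF$. The control contains $\psi$ and a constant number of field elements, so it has polynomially many states in $|\psi|$ and $N$. A move is a push, a pop, or a change of control state. The last kind may be nondeterministic, to guess the prover's messages, or indexed by a uniform element of $\bbF$, for the verifier's draws. Two stacks simulate a tape, so every computation has length at most some $R_0$ that is polynomial in $|\psi|$ and independent of $N$.

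\smallskip
\emph{The derivation system.} Let $\Omega=\bbF$. A \emph{name} is an element of $\bbF^2\cup\{\mathrm{nil}\}$. A \emph{content} is a pair $(e,y)$ of a symbol and a name. We identify it with the polynomial $e+y^{(1)}X+y^{(2)}X^2+X^3$ if $y=(y^{(1)},y^{(2)})$, and with the constant $e$ if $y=\mathrm{nil}$. Two distinct contents agree on at most three points.

The facts are the goal, the facts $\mathrm{Cell}(y,\xi)$ for a name $y\ne\mathrm{nil}$ and a content $\xi$, and the facts $\mathrm{Conf}(q,y_1,y_2)$ for a control state $q$ and two names. All the following rules have price $1$.
\begin{itemize}
\item For each content $\xi$, an \emph{allocation} rule with no premise derives $\mathrm{Cell}((o,\xi(o)),\xi)$.
\item A rule with no premise derives $\mathrm{Conf}(q_0,\mathrm{nil},\mathrm{nil})$, where $q_0$ is the initial control state.
\item A change of control state from $q$ to $q'$ derives $\mathrm{Conf}(q',y_1,y_2)$ from $\mathrm{Conf}(q,y_1,y_2)$. For a verifier's draw, $q'$ depends on $o$.
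\item A push of $e$ on the first stack, leading from $q$ to $q'$, derives $\mathrm{Conf}(q',y,y_2)$ from $\mathrm{Conf}(q,y_1,y_2)$ and $\mathrm{Cell}(y,(e,y_1))$. A pop of $e$ derives $\mathrm{Conf}(q',y,y_2)$ from $\mathrm{Conf}(q,y_1,y_2)$ and $\mathrm{Cell}(y_1,(e,y))$. The second stack is treated in the same way.
\item The goal is derived from any $\mathrm{Conf}(q,y_1,y_2)$ with $q$ accepting.
\end{itemize}
The system has size polynomial in $|\psi|$ and $N$. We set
\[
\lambda=\lceil5\log_2N\rceil,\qquad B=\Big\lfloor\frac N{8(d+\lambda)}\Big\rfloor.
\]

\smallskip
\emph{Suppose that $\psi$ is true.} Following the honest prover, with one allocation before each push, always derives the goal legally at a price of at most $R=2R_0+2$. By Lemma~\ref{lem:derivation}, the planner's run in state $\circ$ fails with probability at most
\[
2R\,CN^{1-\varepsilon}(\log^Cn)/B.
\]
For $N\ge|\psi|$ we have $\log n=O(\log N)$. We can therefore choose a prime $N\ge8$, polynomial in $|\psi|$, such that $B\ge1$ and this bound is at most $1/4$.

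\smallskip
\emph{Suppose that $\psi$ is false.} We show that every policy succeeds with probability at most $1/4$. Only the first $B$ steps in state $\circ$ matter. A \emph{collision} occurs when two derived cell facts have the same name and different contents.

For a content $\xi$, let $Z(\xi)$ count the allocations made so far whose content $\xi'$ differs from $\xi$ and whose draw $o$ satisfies $\xi'(o)=\xi(o)$. Each step increases $Z(\xi)$ with conditional probability at most $3/N$. So $Z(\xi)$ reaches $\lambda$ with probability at most $\binom B\lambda(3/N)^\lambda\le2^{-\lambda}$. There are at most $N^4$ contents, so all the counts stay below $\lambda$ with probability at least $1-1/N$.

An allocation of $\xi$ creates a collision only if its draw equals the draw of an allocation counted by $Z(\xi)$. While $Z(\xi)<\lambda$, this has conditional probability at most $\lambda/N$. Hence a collision occurs with probability at most $1/N+B\lambda/N$.

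Say that $\mathrm{nil}$ denotes the empty stack. If $\mathrm{Cell}(y,(e,y'))$ has been derived and $y'$ denotes a stack, say that $y$ denotes that stack with $e$ on top. In the absence of collisions, each name denotes at most one stack.

As long as all steps are legal and there is no collision, we attach a computation of the machine to each fact $\mathrm{Conf}(q,y_1,y_2)$ when it is first derived. This computation ends in control state $q$, with the stacks denoted by $y_1$ and $y_2$. The initial fact gets the empty computation. Any other fact gets the computation of its $\mathrm{Conf}$ premise, extended by one move. For a pop, this extension is valid because the cell premise is the only derived cell fact with its name.

When a rule for a verifier's draw is applied, the computation attached to its premise is already fixed. Call the draw \emph{lucky} if it turns a false claim of that computation into a true one. This has conditional probability at most $d/N$. If no draw is lucky, every claim in every attached computation is false, so none of these computations accepts and the goal is not derived. A successful run therefore contains a collision or a lucky draw. Its probability is at most
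\[
\frac1N+\frac{B(\lambda+d)}N\le\frac14.
\]

\smallskip
To decide $\psi$, we simulate $B$ steps of the planner in state $\circ$ and check whether the run is successful. This takes randomized polynomial time with an NP oracle. Since the truth of quantified Boolean formulas is PSPACE-complete, $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
\end{proof}

\end{document}
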